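\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Reps}{\mathcal{R}_\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for the Perturbed Value-Function-Based
Interior-Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the perturbed pessimistic bilevel problem PBP$\epsilon$, a leader guards
against every $\epsilon$-optimal reply of a follower. Huo, Liu and Su proposed
a log-barrier algorithm for this problem, PVFIM, and proved that its interior
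accumulation points are stationary. Much of their proof is spent showing that
the value function of the barrier problem has a Lipschitz gradient. We give a
short, self-contained proof that does not use this value function. The
observation is that the upper level objective itself decreases by a fixed
amount at every iterate that is not an approximate equilibrium. The proof
covers the original hypotheses, stepsizes and iteration counts. It also shows
that the objective of PBP$\epsilon$ is differentiable, with zero gradient, at
every interior accumulation point.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Bilevel optimization models decisions taken in two stages, as in
hyperparameter selection and adversarial learning. A leader chooses $x\in\X$
and pays the upper level cost $F(x,y)$, where the follower's reply $y\in\Y$
minimizes the lower level cost $f(x,\cdot)$. When several replies are
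possible, the optimistic model charges the leader for the best one and the
pessimistic model for the worst one. The pessimistic model often has no
solution. A standard remedy \cite{LM,LSS} is to admit all $\epsilon$-optimal
replies, for a fixed $\epsilon>0$. This gives the perturbed pessimistic bilevel
problem PBP$\epsilon$:
\begin{equation}\label{eq:pbp}
\min_{x\in\X}\varphi_\epsilon(x),\qquad
\varphi_\epsilon(x):=\max\{F(x,y): y\in\Y,\ g(x,y)\le 0\},
\end{equation}
where $g(x,y):=f(x,y)-f^*(x)-\epsilon$ and $f^*(x):=\min_{y\in\Y}f(x,y)$.

Several methods are now available for nonlinear pessimistic problems.
Relaxation methods are studied in \cite{BJNZ}, single-loop gradient methods in
\cite{CZZZ}, a single-level reformulation in \cite{SZ}, and a randomized
penalty method in \cite{YJY}. These works concern the unperturbed problem. For
PBP$\epsilon$, Huo, Liu and Su \cite{HLS} introduced the Perturbed
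Value-Function-based Interior-point Method (PVFIM), which solves a sequence of
minimax problems with a logarithmic barrier. Their main result has two parts.
Each stage of PVFIM finds an approximate equilibrium within an explicit number
of steps \cite[Theorem~3]{HLS}, and the interior accumulation points of these
equilibria are stationary for PBP$\epsilon$ \cite[Theorem~4]{HLS}.

The only proof of this result that we know is the original one. Like the
analysis of multi-step gradient descent-ascent by Nouiehed et
al.\ \cite{NSHLR}, it views the algorithm as inexact gradient descent on the
value function of the minimax problem, and so it must show that this function
is smooth. To do so, it differentiates the lower level iteration twice, derives
Lipschitz constants in $x$ for the gradient of the barrier objective, proves
that the inner maximizer is Lipschitz in $x$, and applies Danskin's theorem.

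Our aim is a proof without these four steps. We measure progress by $F$ itself
and regard the whole barrier term as an error. If an iterate is not an
approximate equilibrium, the next step in $x$ is long compared with all the
errors. Strong concavity then shows that no change of $y$ can undo the decrease
of $F$ gained by that step. Since $F$ is bounded, this cannot happen many
times. The contributions are as follows.
\begin{enumerate}
\item[(1)] We prove Theorems 3 and 4 of \cite{HLS}, with their constants, from
three elementary lemmas. We also derive the optimality condition
\cite[Theorem~2]{HLS} in a few lines, without nonsmooth analysis.
\item[(2)] The same proof gives somewhat more. No Lipschitz condition on second
derivatives is needed, the stepsize and the number of steps in $x$ can be
independent of the number of lower level steps, and
$\nabla\varphi_\epsilon(\bar x)=0$ at each interior accumulation point
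$\bar x$.
\end{enumerate}

The individual ingredients are known. Lemma~\ref{lem:model} rests on the
Polyak--{\L}ojasiewicz inequality \cite{P63}. Quadratic upper models built from
an approximate inner maximizer occur in the inexact oracles of Devolder,
Glineur and Nesterov \cite{DGN}. Ma, Xiao and Zhang \cite{MXZ} use $F$ plus a
multiple of $\|\nabla_yF\|^2$ as a merit function for minimax problems. Descent
under relative gradient errors is classical \cite{P87}, as are the rates of the
two inner loops \cite{Beck}. From \cite{HLS} we keep the first derivative bound
in Lemma~\ref{lem:lower}, the use of a small barrier parameter to bound barrier
gradients, the projection estimate behind \eqref{eq:long}, and the outline of
the final passage to the limit. All of these are proved again below.

Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:alg} recalls PVFIM,
Section~\ref{sec:res} states the results, and Section~\ref{sec:con} concludes.
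The proofs are in the appendices.

\textbf{Notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm and
its operator norm, $Du$ for the Jacobian of a map $u$, and $\mathrm{co}$ for
the convex hull. For a closed convex set $\mathcal A$, $\proj_{\mathcal A}$ is
the projection onto $\mathcal A$ and $\mathcal N_{\mathcal A}(z)$ is the normal
cone at $z$.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setting}

We impose the following conditions on the data of \eqref{eq:pbp}.

\begin{assumption}\label{as:sets}
The sets $\X\subset\mathbb R^n$ and $\Y\subset\mathbb R^m$ are compact and
convex, with nonempty interiors. They lie in the balls about the origin of
radii $H>0$ and $M>1$, respectively.
\end{assumption}

\begin{assumption}\label{as:convex}
For some open convex set $\mathcal C\supset\X$, the functions $F$ and $f$ are
$C^2$ on $\mathcal C\times\Y$, and $f$ is convex there. For every $x\in\X$, the
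function $F(x,\cdot)$ is strongly concave on $\Y$ with modulus $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
On $\X\times\Y$, the maps $F$, $\nabla F$, $f$, $\nabla f$ are Lipschitz with
positive constants $h_0$, $h_1$, $L_0$, $L_1$, respectively.
\end{assumption}

Thus $\|\nabla F\|\le h_0$, $\|\nabla^2F\|\le h_1$, $\|\nabla f\|\le L_0$ and
$\|\nabla^2f\|\le L_1$ on $\X\times\Y$, and $\mu\le h_1$. The function $f^*$ is
convex on $\mathcal C$. At each $x$ it is touched from above by the smooth
function $f(\cdot,y)$, where $y$ minimizes $f(x,\cdot)$. It therefore has a
unique subgradient at each point and is differentiable.

\subsection{Basic Tools}

The convergence proof uses two textbook facts \cite{Beck}. First, the
projection onto a nonempty closed convex set $\mathcal A$ is $1$-Lipschitz, and
\begin{equation}\label{eq:proj}
\ip{v-\proj_{\mathcal A}v}{z-\proj_{\mathcal A}v}\le0
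\qquad\text{for all }z\in\mathcal A.
\end{equation}
Second, a function $\psi$ with $h$-Lipschitz gradient on a convex set satisfies
\begin{equation}\label{eq:taylor}
\psi(z')\le\psi(z)+\ip{\nabla\psi(z)}{z'-z}+\tfrac h2\|z'-z\|^2 .
\end{equation}

For Proposition~\ref{prop:fj} only, we need the multiplier rule of convex
programming \cite[Section~28]{Rock}. Let $\psi_0,\psi_1$ be convex on $\Y$,
with $\psi_1<0$ somewhere, and let $\bar y$ minimize $\psi_0$ on
$\{y\in\Y:\psi_1(y)\le0\}$. Then $\bar y$ minimizes $\psi_0+\nu\psi_1$ on $\Y$
for some $\nu\ge0$ with $\nu\psi_1(\bar y)=0$.

\section{Algorithm}\label{sec:alg}

The constructions and the algorithm in this section are those of \cite{HLS}.

\subsection{Approximate Minimax Problem}

Fix $u_0\in\Y$ and an integer $J\ge1$. The value $f^*(x)$ is estimated by
$f_J(x):=f(x,u_J(x))$, where $u_0(x):=u_0$ and
\begin{equation}\label{eq:lower}
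u_{j+1}(x):=\proj_\Y\bigl(u_j(x)-L_1^{-1}\nabla_yf(x,u_j(x))\bigr).
\end{equation}

\begin{assumption}\label{as:inactive}
For all $x\in\X$ and $j\ge0$, the point being projected in \eqref{eq:lower}
already belongs to $\Y$.
\end{assumption}

For $\tau\in(0,1)$, define the slack and the barrier objective by
\[
s(x,y):=f_J(x)+\epsilon-f(x,y),\qquad G(x,y):=F(x,y)+\tau\ln s(x,y),
\]
with $G=-\infty$ where $s\le0$. We suppress their dependence on $\tau$ and $J$.
Problem \eqref{eq:pbp} is approximated by
\begin{equation}\label{eq:minimax}
\min_{x\in\X}\max_{y\in\Y}G(x,y).
\end{equation}
By Lemma~\ref{lem:lower}, $G$ is differentiable wherever $s>0$.

\begin{definition}\label{def:fne}
A pair $(x,y)\in\X\times\Y$ with $s(x,y)>0$ is a $\sigma$-first order Nash
equilibrium ($\sigma$-FNE) of \eqref{eq:minimax} if
\[
\|\nabla_yG(x,y)\|\le\sigma\qquad\text{and}\qquad
\ip{\nabla_xG(x,y)}{z-x}\ge-\sigma\quad\text{for all }z\in\X.
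\]
\end{definition}

\begin{assumption}\label{as:slack}
There is a constant $c$ with $0<c\le\min\{\epsilon/2,L_0H\}$ such that, for all
$\tau\in(0,1)$, $J\ge1$ and $x\in\X$, the function $G(x,\cdot)$ has a maximizer
$y^*$ over $\Y$ that is interior to $\Y$ and satisfies $s(x,y^*)\ge c$.
\end{assumption}

\begin{remark}\label{rem:hyp}
The hypotheses of \cite[Theorems 3 and 4]{HLS} imply
Assumptions~\ref{as:sets}--\ref{as:slack}. Only Assumption~\ref{as:slack} and
the nonempty interiors need comment. Assumption~7 of \cite{HLS} supplies the
constant $c$ and a maximizer $y^*$ with $s(z,y^*)\ge c$ for every $z\in\X$, in
particular for $z=x$. This point is then also the maximizer over the set
$\Y_J(x)$ in \eqref{eq:const}, which those theorems require to be interior to
$\Y$. Next, convexity of $f(x,\cdot)$ gives
$\varphi_\epsilon(x)=\sup\{F(x,y):y\in\Y,\ g(x,y)<0\}$. As $F$ and $g$ are
continuous, $\varphi_\epsilon$ is lower semicontinuous and has a minimizer on
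$\X$. Assumption~4 of \cite{HLS} places it in the interior of $\X$.
\end{remark}

\subsection{The Algorithm PVFIM for Problem PBP$\epsilon$}

Put
\begin{equation}\label{eq:const}
\begin{gathered}
\kappa:=L_0/c,\qquad L_G:=h_1+2L_1/c+4\kappa^2,\\
\Y_J(x):=\{y\in\Y:s(x,y)\ge c/2\}.
\end{gathered}
\end{equation}
Note that $\kappa H\ge1$, and that $\Y_J(x)$ is compact, convex and contains
$y^*$. The search direction for the leader is
\begin{equation}\label{eq:a}
a(x,y):=\nabla_xF(x,y)+\frac{\tau}{s(x,y)}
\bigl(\nabla_xf(x,u_J(x))-\nabla_xf(x,y)\bigr).
\end{equation}

\begin{algorithm}[htb]
\caption{One stage of PVFIM}\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\X$, barrier parameter $\tau$, stepsize $\eta$, integers $J,K,T$
\FOR{$t=0,\dots,T-1$}
\STATE Compute $u_J(x_t)$ by \eqref{eq:lower}.
\STATE Starting anywhere in $\Y_J(x_t)$, apply $K$ times the map
$y\mapsto\proj_{\Y_J(x_t)}\bigl(y+L_G^{-1}\nabla_yG(x_t,y)\bigr)$.
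Call the result $y_t$.
\STATE Set $x_{t+1}=\proj_\X\bigl(x_t-\eta\,a(x_t,y_t)\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $l=1,2,\dots$, PVFIM runs Algorithm~\ref{alg:stage} with parameters
$\tau_l,\eta_l,J_l,K_l,T_l$. Given a tolerance $\sigma_l$, it selects a
$\sigma_l$-FNE $(x^l,y^l)$ among the pairs $(x_t,y_t)$.
Theorem~\ref{thm:stage} shows that one exists.

\section{Theoretical Results}\label{sec:res}

We begin with the notion of stationarity and then state the convergence
theorems.

\subsection{Stationary Condition for Problem PBP$\epsilon$}

Let $\Reps(x)$ be the set of maximizers in the definition of
$\varphi_\epsilon(x)$. For $y\in\Reps(x)$, let $\mathcal M(x,y)$ be the set of
$\nu\ge0$ such that
\[
0\in-\nabla_yF(x,y)+\nu\nabla_yf(x,y)+\mathcal N_\Y(y),\qquad \nu g(x,y)=0 .
\]
The following Fritz John condition is that of \cite{HLS}, with its convex
combination written as a point of a convex hull.

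\begin{definition}\label{def:stat}
A point $\bar x\in\X$ is stationary for PBP$\epsilon$ if there are
$\bar y\in\Reps(\bar x)$, multipliers $\lambda_1\in\{0,1\}$ and
$\lambda_2,\lambda_3\ge0$, not all zero, and a vector
\[
e\in\mathrm{co}\{\nabla_xF(\bar x,y)-\nu\nabla_xg(\bar x,y):
y\in\Reps(\bar x),\ \nu\in\mathcal M(\bar x,y)\}
\]
such that, with all functions evaluated at $(\bar x,\bar y)$,
\begin{equation}\label{eq:fj}
\begin{aligned}
0&=\lambda_1\nabla_xF+\lambda_2(e-\nabla_xF)+\lambda_3\nabla_xg,\\
0&\in(\lambda_1-\lambda_2)\nabla_yF+\lambda_3\nabla_yf+\mathcal N_\Y(\bar y),
\qquad \lambda_3g=0 .
\end{aligned}
\end{equation}
\end{definition}

\begin{proposition}\label{prop:fj}
Let $\Y$ be nonempty, compact and convex, and let Assumption~\ref{as:convex}
hold. For every $\bar x\in\X$ and $\bar y\in\Reps(\bar x)$, the conditions of
Definition~\ref{def:stat} can be met with $\lambda_1=0$.
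\end{proposition}

This contains Theorem~2 and Proposition~7 of \cite{HLS}. It also shows that
stationarity carries information only when $\lambda_1=1$. That is the case
obtained in the proof in \cite{HLS}, and it is the case we prove.

\subsection{Convergence of PVFIM}

Let $\Delta:=\max F-\min F$, with extrema over $\X\times\Y$. Choose $\ell>0$
and numbers $L,\eta,B,\Lambda$ such that
\begin{equation}\label{eq:par1}
\begin{gathered}
L\ge L_*:=h_1+\frac{(h_1+\kappa^2)^2}{\mu},\qquad
\frac1\eta=\frac L2+\ell,\\
B=\frac{2H}{\eta}+h_0+4\kappa,\qquad
\Lambda\ge\max\Bigl\{\frac{B^2}{\ell},\,1,\,L_G,\,HL_G\Bigr\}.
\end{gathered}
\end{equation}
The first theorem concerns a single stage.

\begin{theorem}\label{thm:stage}
Let Assumptions~\ref{as:sets}--\ref{as:slack} and \eqref{eq:par1} hold. Let
$\sigma\in(0,1)$ and $J\ge1$, and suppose that
\begin{equation}\label{eq:par2}
0<\tau\le\frac{\sigma^2}{36HJ\kappa\Lambda},\qquad
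\Bigl(1-\frac{\mu}{L_G}\Bigr)^K\le\frac{\sigma^2}{36M\Lambda^2},\qquad
T>\frac{3\Delta\Lambda}{\sigma^2}.
\end{equation}
Then one of the pairs $(x_t,y_t)$, $0\le t<T$, of Algorithm~\ref{alg:stage} is
a $\sigma$-FNE of \eqref{eq:minimax}.
\end{theorem}

The second theorem is the convergence result for PVFIM.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sets}--\ref{as:slack} hold. Let $\sigma_l\in(0,1)$,
$\sigma_l\to0$ and $J_l\to\infty$, and let the parameters of stage $l$ satisfy
\eqref{eq:par1} and \eqref{eq:par2} with $\sigma=\sigma_l$ and $J=J_l$, where
$\ell,L,\Lambda$ may depend on $l$. Let $(\bar x,\bar y)$ be an accumulation
point of $\{(x^l,y^l)\}$ with $\bar x$ interior to $\X$. Then
$\bar y\in\Reps(\bar x)$, $\nabla F(\bar x,\bar y)=0$, and $\bar x$ is
stationary for PBP$\epsilon$ with $\lambda_1=1$. Moreover, $\varphi_\epsilon$
is differentiable at $\bar x$ and $\nabla\varphi_\epsilon(\bar x)=0$.
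\end{theorem}

\begin{remark}\label{rem:par}
These theorems contain Theorems 3 and 4 of \cite{HLS}. After
Remark~\ref{rem:hyp}, only the parameters remain to be compared. That paper
assumes Lipschitz constants $L_2,L_3$ for $\nabla_{yx}f,\nabla_{yy}f$, takes
$\ell\in(0,1)$, and uses
\begin{gather*}
m_J=L_1(1+J)^2+(L_0/L_1)J(1+J)(L_2+L_3J),\\
L_{11}=h_1+\frac{m_J+L_1}{c}+\kappa^2(J+2)^2,\qquad
L_{12}=h_1+\frac{L_1}{c}+\kappa^2(J+2),\\
L=L_{11}(1+L_{12}/\mu),\qquad
\Lambda=\max\{B^2/\ell,\,1,\,L_G,\,HL_{11}\}.
\end{gather*}
Its names for $\ell,L,\Lambda$ are $l_2,L_\varphi(J),\bar l(J)$. Since
$L_{11}\ge L_G$ and $L_{11},L_{12}\ge h_1+\kappa^2$, condition \eqref{eq:par1}
holds. The stepsizes and the bound on $\tau$ are the same as ours. The
condition on $K$ is ours with $K/2$ in place of $K$, which is more demanding.
The condition on $T$ is $T\ge9M_3\Lambda/\sigma^2$, where
\[
M_3=\max\bigl\{\,|\min F+\ln c|,\ |\max F+\ln(2\max|f|+\epsilon)|\,\bigr\}.
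\]
As $2M_3\ge\Delta+\ln(\epsilon/c)>\Delta$, this implies ours.

The value of $\Lambda$ above grows at least like $J^6$. In contrast,
\eqref{eq:par1} allows $\eta$ and $\Lambda$, and hence $K$ and $T$, to be
independent of $J$.
\end{remark}

\section{Conclusion}\label{sec:con}

The convergence of PVFIM follows from a descent argument on the upper level
objective, with no regularity theory for the barrier value function. The
argument also shows the role of Assumption~\ref{as:slack}. It makes the barrier
a small perturbation, and the limit points satisfy
$g(\bar x,\bar y)\le-c/2$. Limit points at which the constraint $g\le0$ is
active lie outside the scope of both \cite{HLS} and this paper.

\appendix

\section{Proof of Proposition~\ref{prop:fj}}

\begin{proof}
A minimizer of $f(\bar x,\cdot)$ has $g=-\epsilon<0$. So the multiplier rule
applies to $\psi_0=-F(\bar x,\cdot)$ and $\psi_1=g(\bar x,\cdot)$, and the
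first order condition for $\psi_0+\nu\psi_1$ at $\bar y$ gives
$\nu\in\mathcal M(\bar x,\bar y)$. Then \eqref{eq:fj} holds with
$(\lambda_1,\lambda_2,\lambda_3)=(0,1,\nu)$ and
$e=\nabla_xF(\bar x,\bar y)-\nu\nabla_xg(\bar x,\bar y)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stage} and Theorem~\ref{thm:main}}

Assumptions~\ref{as:sets}--\ref{as:slack} are in force throughout.

\subsection{Proof of Supporting Lemmas}

The first lemma takes the place of the smoothness of the value function.

\begin{lemma}\label{lem:model}
Let $x,x+d\in\X$ and $y\in\Y$, and suppose that
$\|\nabla_yF(x,y)\|\le\kappa^2\|d\|$. Then, for every $y'\in\Y$,
\[
F(x+d,y')\le F(x,y)+\ip{\nabla_xF(x,y)}{d}+\tfrac{L_*}{2}\|d\|^2 .
\]
\end{lemma}

\begin{proof}
The vector $p=\nabla_yF(x+d,y)$ has norm at most $(h_1+\kappa^2)\|d\|$. By
strong concavity,
\[
F(x+d,y')-F(x+d,y)\le\ip{p}{y'-y}-\frac\mu2\|y'-y\|^2\le\frac{\|p\|^2}{2\mu}.
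\]
Add to this the bound \eqref{eq:taylor} for $F(\cdot,y)$, with $h=h_1$.
\end{proof}

The second lemma concerns the lower level iteration.

\begin{lemma}\label{lem:lower}
The map $u_J$ is differentiable on $\X$, with $\|Du_J\|\le J$. Moreover,
$f_J\le f^*+2L_1M^2/J$ on $\X$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:inactive} and the chain rule, $Du_0=0$ and
\[
Du_{j+1}=\bigl(I-L_1^{-1}\nabla_{yy}f\bigr)Du_j-L_1^{-1}\nabla_{yx}f .
\]
Since $0\preceq\nabla_{yy}f\preceq L_1I$ and $\|\nabla_{yx}f\|\le L_1$, we get
$\|Du_{j+1}\|\le\|Du_j\|+1$.

Now fix $x$, let $u^*$ minimize $f(x,\cdot)$ on $\Y$, and put
$p_j=\nabla_yf(x,u_j)$. By \eqref{eq:taylor} and convexity,
\begin{align*}
f(x,u_{j+1})&\le f(x,u_j)-\frac{\|p_j\|^2}{2L_1}
\le f^*(x)+\ip{p_j}{u_j-u^*}-\frac{\|p_j\|^2}{2L_1}\\
&=f^*(x)+\frac{L_1}{2}\bigl(\|u_j-u^*\|^2-\|u_{j+1}-u^*\|^2\bigr).
\end{align*}
The values $f(x,u_j)$ are nonincreasing, so summing over $j<J$ gives
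$J(f_J(x)-f^*(x))\le2L_1M^2$.
\end{proof}

The last lemma bounds the errors in terms of one number,
\[
\delta:=\frac{\sigma^2}{18H\Lambda}.
\]

\begin{lemma}\label{lem:error}
Under the hypotheses of Theorem~\ref{thm:stage}, at every pair $(x_t,y_t)$,
\[
\|\nabla_yG\|\le\sigma,\quad \|\nabla_yF\|\le2\delta,\quad
\|a-\nabla_xF\|\le2\delta,\quad \|\nabla_xG-a\|\le\delta .
\]
\end{lemma}

\begin{proof}
Since $\kappa H\ge1$, \eqref{eq:par2} gives $\tau<1$. On the convex set
$\Y_J(x_t)$ we have $s\ge c/2$, so the eigenvalues of
\[
\nabla_{yy}G=\nabla_{yy}F-\frac\tau s\nabla_{yy}f
-\frac{\tau}{s^2}\nabla_yf\,\nabla_yf^{\top}
\]
lie in $[-L_G,-\mu]$. Hence the map in line 3 of Algorithm~\ref{alg:stage} is
$(1-\mu/L_G)$-Lipschitz on this set. It fixes the point $y^*$ of
Assumption~\ref{as:slack}, because $\nabla_yG(x_t,y^*)=0$ at an interior
maximizer. By \eqref{eq:par2} and \eqref{eq:par1},
\begin{align*}
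\|\nabla_yG(x_t,y_t)\|&\le L_G\|y_t-y^*\|
\le2ML_G\Bigl(1-\frac{\mu}{L_G}\Bigr)^K\\
&\le\frac{L_G}{\Lambda}\cdot\frac{\sigma^2}{18\Lambda}
\le\min\{\sigma,\delta\}.
\end{align*}
Next, the weight $w=\tau/s(x_t,y_t)$ satisfies $wL_0\le2\tau\kappa\le\delta/J$.
The other three bounds now follow from $\|\nabla f\|\le L_0$, from
$\|Du_J\|\le J$, and from the identities
\begin{align*}
\nabla_yF&=\nabla_yG+w\nabla_yf(x_t,y_t),\\
a-\nabla_xF&=w\bigl(\nabla_xf(x_t,u_J(x_t))-\nabla_xf(x_t,y_t)\bigr),\\
\nabla_xG-a&=w\,Du_J(x_t)^{\top}\nabla_yf(x_t,u_J(x_t)).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stage}}

\begin{proof}
Suppose that no pair $(x_t,y_t)$ with $t<T$ is a $\sigma$-FNE. Fix such a $t$,
and write $d=x_{t+1}-x_t$ and $a=a(x_t,y_t)$. By \eqref{eq:proj},
\begin{equation}\label{eq:step}
\ip{a}{x_{t+1}-z}\le\eta^{-1}\ip{d}{z-x_{t+1}}\qquad\text{for all }z\in\X .
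\end{equation}

\emph{The step is long.} By Lemma~\ref{lem:error}, only the last condition of
Definition~\ref{def:fne} can fail. So some $z\in\X$ has
$\ip{\nabla_xG(x_t,y_t)}{x_t-z}>\sigma$. Lemma~\ref{lem:error} and
\eqref{eq:step} give
\[
\sigma<\ip{a}{x_{t+1}-z}-\ip{a}{d}+2H\delta
\le\Bigl(\frac{2H}{\eta}+\|a\|\Bigr)\|d\|+\frac\sigma9 .
\]
Here $\|a\|\le h_0+2\delta$ and $2\delta\le1/H\le\kappa$. Therefore
\begin{equation}\label{eq:long}
B\|d\|>8\sigma/9 .
\end{equation}

\emph{The errors are small compared with the step.} From \eqref{eq:par1} and
$\kappa H\ge1$ we have $HB\ge4\kappa H\ge4$ and
$HB\ge2H^2\ell\ge2\ell/\kappa^2$. Using $\sigma<1$, $\Lambda\ge B^2/\ell$ and
\eqref{eq:long}, we get
\begin{equation}\label{eq:rel}
2\delta\le\frac{\sigma\ell}{9HB^2}\le\frac{\ell\|d\|}{8HB}
\le\min\Bigl\{\frac\ell2,\kappa^2\Bigr\}\|d\| .
\end{equation}

\emph{The objective decreases.} By \eqref{eq:rel} and Lemma~\ref{lem:error}, we
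may apply Lemma~\ref{lem:model} at $(x_t,y_t)$. Taking $z=x_t$ in
\eqref{eq:step} gives $\ip{a}{d}\le-\|d\|^2/\eta$. Thus, for every $y'\in\Y$,
\begin{align*}
F(x_{t+1},y')-F(x_t,y_t)&\le\ip{a}{d}+2\delta\|d\|+\frac L2\|d\|^2\\
&\le\Bigl(-\frac1\eta+\frac\ell2+\frac L2\Bigr)\|d\|^2
=-\frac\ell2\|d\|^2\le-\frac{\sigma^2}{3\Lambda}.
\end{align*}
The last inequality uses \eqref{eq:long}, $\ell/B^2\ge1/\Lambda$ and
$32/81>1/3$.

Take $y'=y_{t+1}$, with $y_T$ an arbitrary point of $\Y$, and sum over $t<T$.
This yields $T\sigma^2/(3\Lambda)\le\Delta$, contrary to \eqref{eq:par2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The pairs $(x^l,y^l)$ exist by Theorem~\ref{thm:stage}. Pass to a subsequence
converging to $(\bar x,\bar y)$. The value of $\delta$ at stage $l$ satisfies
$\delta_l\le\sigma_l^2/(18H)\to0$. Lemma~\ref{lem:error} and
Definition~\ref{def:fne} give, for all $z\in\X$,
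\[
\|\nabla_yF(x^l,y^l)\|\le2\delta_l,\qquad
\ip{\nabla_xF(x^l,y^l)}{z-x^l}\ge-\sigma_l-6H\delta_l .
\]
Let $l\to\infty$. Since $\bar x$ is interior to $\X$, we obtain
$\nabla F(\bar x,\bar y)=0$.

As $y^l\in\Y_{J_l}(x^l)$, Lemma~\ref{lem:lower} gives
$g(x^l,y^l)\le2L_1M^2/J_l-c/2$. Hence $g(\bar x,\bar y)\le-c/2<0$. By
concavity, $\bar y$ maximizes $F(\bar x,\cdot)$ over all of $\Y$, so
$\bar y\in\Reps(\bar x)$. Also $0\in\mathcal M(\bar x,\bar y)$. Therefore
\eqref{eq:fj} holds with $e=\nabla_xF(\bar x,\bar y)=0$, $\lambda_1=1$,
$\lambda_3=0$ and any $\lambda_2\ge0$.

Finally, $g(x,\bar y)<0$ for all $x$ near $\bar x$. For such $x$, the
definition of $\varphi_\epsilon$ and Lemma~\ref{lem:model} at $(\bar x,\bar y)$
give
\[
F(x,\bar y)\le\varphi_\epsilon(x)\le
F(\bar x,\bar y)+\tfrac{L_*}{2}\|x-\bar x\|^2 .
\]
The two outer functions agree at $\bar x$, and both have zero gradient there.
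So $\varphi_\epsilon$ is differentiable at $\bar x$, with
$\nabla\varphi_\epsilon(\bar x)=0$.
\end{proof}

\end{document}
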